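# Crosstalk as a threshold: a short proof of the transition from partial to full representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A narrow network that stores sparse features in superposition must choose how many of them to keep. Using a partial random projection approximation, Guo, Liu and Gore (2026) found that the retained fraction rises continuously to one at a width of order $\bar E\log(n/\bar E)$, where $\bar E$ of the $n$ features are active on average. They also found the loss on both sides of this width. Their derivation expands the loss for weak crosstalk and extrapolates to the transition. Here we prove these results for the same approximation from one observation: in the sparse limit, Gaussian crosstalk costs as much as a deterministic threshold applied to a noiseless activation. A tail estimate establishes this, and what remains is to maximize an explicit function of one variable. The argument treats both phases together and gives the whole limiting loss curve. It also corrects the prefactor of the critical width, from $1$ to about $1.30$ for activations uniform on $[0,2]$.

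## 1 Introduction

Neural networks can store more features than they have hidden dimensions. The feature vectors then overlap, and each readout receives crosstalk from the other active features. In the toy model of Elhage et al. (2022), a ReLU with a negative bias suppresses this crosstalk but distorts the signal. Every additional stored feature makes the distortion worse.

Guo, Liu and Gore (2026), henceforth GLG, described this trade-off by their partial random projection (RP) approximation. Their main result is a continuous transition from partial to full representation, with its critical width and its two loss laws. Their derivation has five steps:

1. Express the loss of inactive features through error functions.
2. Drop the ReLU on active features and posit an expansion of the optimal norm and bias.
3. Replace the number of active features by its mean.
4. Solve a transcendental stationarity equation asymptotically.
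5. Extend the resulting weak-crosstalk formula to the transition.

This raises a question: **can the transition and the loss be found without solving the noisy optimization problem?**

We show that they can. Inactive features are so numerous that the ReLU threshold must lie above all but about a fraction $p=\bar E/n$ of the crosstalk. Typical crosstalk is much smaller than this threshold, so an active feature is affected only by the threshold. This is Lemma 2, and it replaces all five steps. Its proof uses only Chebyshev's inequality, an exponential moment and the Gaussian tail.

## 2 Toy model

The toy model reconstructs $\boldsymbol x\in\mathbb R^n$ as $[\boldsymbol W^T\boldsymbol W\boldsymbol x+\boldsymbol b]_+$, where $\boldsymbol W\in\mathbb R^{m\times n}$. The loss is the mean squared error per coordinate. The inputs are $x_i=u_iv_i$, with all factors independent, $u_i$ Bernoulli with mean $p=\bar E/n$, and $v_i$ uniform on a fixed interval $[A,B]$, $0\le A<B$. Let $v$ denote one such activation, with mean $\bar v$ and variance $\sigma_v^2$, and put

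$$\mu=\bar v^2+\sigma_v^2,\qquad \ell=\log(1/p).$$

The partial RP approximation represents $r$ features with a common norm $s$ and bias $b$, and discards the rest. Let $x=x_1$, let $K=u_1+\dots+u_r$, and let $Z$ be an independent standard normal variable. Equations (6)–(12) of GLG define

$$\mathcal L(r)=\frac rn\,\mathcal L_{\rm rep}(r)+\frac{n-r}{n}\,\mathcal L_{\rm unrep},\qquad \mathcal L_{\rm unrep}=\operatorname{Var}x=\mu p-\bar v^2p^2,\tag{1}$$

$$\mathcal L_{\rm rep}(r)=\inf_{s,b}\mathbb E\big([s^2(x+\eta)+b]_+-x\big)^2,\qquad \eta=Z\sqrt{\mu K\frac{r-m}{m(r-1)}}.\tag{2}$$

Their form of (2) is obtained by conditioning on $K$, since $\mathbb P(u_1=1\mid K)=K/r$. Let $r_{\rm opt}$ be any minimizer of (1) over the integers $m\le r\le n$, and let $\mathcal L=\mathcal L(r_{\rm opt})$. We make no further approximation.

All limits are along sequences with

$$1\ll m\ll n,\qquad \ell\ll\bar E\ll n.\tag{3}$$

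This includes the limit of GLG, who increase $n$ at fixed $p$ and then decrease $p$ (their appendix C.1.4). Appendix A.3 shows that their loss law fails if $\bar E\to\infty$ with $\bar E=O(\ell)$, so the condition $\ell\ll\bar E$ is necessary.

We write $X\sim Y$ when $X/Y\to1$, and $X\asymp Y$ when the ratio stays between positive constants. It suffices to prove each claim along subsequences, so we assume freely that real parameters have limits, possibly infinite.

## 3 Results

Sec. 3.1 solves a noiseless problem and states the results in terms of it. Sec. 3.2 reduces (2) to that problem, and Sec. 3.3 optimizes over $r$. Sec. 3.4 evaluates the constants.

### 3.1 One noiseless function sets the transition and the loss

Suppose that an activation is thresholded and then rescaled. Its error, and its least error at a threshold $t\ge0$, are

$$h(a,\theta)=\mathbb E\big(a[v-\theta]_+-v\big)^2,\qquad g(t)=\inf_{a>0}h(a,t).$$

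Put $G=\mu-g$ and $H(t)=t^2G(t)$. Here $G$ is the saving on one represented feature. The number of represented features will be proportional to $t^2$, so $H$ measures the total saving.

**Lemma 1.** *The function $g$ is continuous, is $C^1$ and strictly increasing on $[0,B)$, and equals $\mu$ on $[B,\infty)$. As $t\to0$, $g(t)\sim\sigma_v^2t^2/\mu$. There is a point $t_*\in(0,B)$ with $H'>0$ on $(0,t_*)$ and $H'<0$ on $(t_*,B)$.*

*Proof.* For $t\ge B$ the output vanishes. For $t<B$, least squares gives the optimal slope $\hat a(t)=\mathbb E(v[v-t]_+)/\mathbb E[v-t]_+^2$ and the $C^1$ function $G(t)=\hat a(t)\,\mathbb E(v[v-t]_+)$. Integrating,

$$\frac1{G(t)}=\frac1\mu+\frac{\sigma_v^2t^2}{\mu(\mu-\bar vt)^2}\quad(t\le A),\qquad G(t)=\frac{(B-t)(2B+t)^2}{12(B-A)}\quad(A\le t\le B).\tag{4}$$

The last numerator equals $4B^3-3Bt^2-t^3$. The claims about $g$ follow, using $\sigma_v^2/\mu=1/4$ when $A=0$.

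On the first interval, $1/H$ is a sum of strictly convex functions. On the second it is strictly log-convex. Being $C^1$, it is strictly convex on all of $(0,B)$. It diverges at both ends, and $t_*$ is its minimizer. ∎

Define

$$m^*=\frac{2\mu}{t_*^2}\,\bar E\log\frac n{\bar E},\qquad \alpha=\frac m{m^*}.$$

The following statements hold in the limit (3). They are precise forms of Key results 1 and 2 of GLG.

> **Key result 1 (transition).** The represented fraction satisfies $r_{\rm opt}/n=\min(\alpha,1)+o(1)$. If $\liminf\alpha>1$, then eventually $r_{\rm opt}=n$ exactly. Both phases are in superposition, with $r_{\rm opt}/m\to\infty$.

> **Key result 2 (loss).** The loss satisfies $\mathcal L\sim p\,\Phi(\alpha)$, where
> $$\Phi(\alpha)=\begin{cases}\mu-\alpha\,G(t_*),&\alpha\le1,\\ g(t_*/\sqrt\alpha),&\alpha\ge1.\end{cases}$$
> In particular,
> $$\mathcal L\sim(\bar v^2+\sigma_v^2)\frac{\bar E}{n}\quad(m\ll m^*),\qquad \mathcal L\sim\frac{2\sigma_v^2\bar E^2}{mn}\log\frac n{\bar E}\quad(m\gg m^*).$$

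Since $\Phi$ is decreasing, both $m^*$ and $p\,\Phi(m/m^*)$ increase with $\bar E$ for $\bar E<n/e$.

### 3.2 Crosstalk acts as a threshold

Let $J=u_2+\dots+u_r$ and $Q=J/\mathbb EJ$. Given $u_1=j$, the crosstalk in (2) is

$$\eta_j=t_rZ\sqrt{\frac{J+j}{2\ell\,\mathbb EJ}},\qquad\text{where}\quad t_r=\sqrt{2\mu p\ell\,\frac{r-m}{m}}.$$

Writing $a=s^2$ and $b=-a\theta$ splits (2) into an active and an inactive term:

$$\mathcal L_{\rm rep}(r)=\inf_{a>0,\ \theta\in\mathbb R}\Big\{p\,\mathbb Eh(a,\theta-\eta_1)+(1-p)\,a^2\,\mathbb E[\eta_0-\theta]_+^2\Big\}.\tag{5}$$

Omitting $s=0$ does not change the infimum, by continuity. Letting $a\to0$ shows that $\mathcal L_{\rm rep}\le\mu p$.

**Lemma 2.** *If $r>m$, $p\to0$ and $rp\gg\ell$, then $\mathcal L_{\rm rep}(r)\sim p\,g(t_r)$.*

*Proof.* Write $t=t_r$ and fix a small $\varepsilon>0$. We use three facts about the crosstalk:

$$\text{(i) }\ \mathbb E\eta_1^2=o(t^2),\qquad \text{(ii) }\ \mathbb E[\eta_0-(1+\varepsilon)t]_+^2=o(pt^2),\qquad \text{(iii) }\ \mathbb P\big(\eta_0>(1-\varepsilon)t\big)\gg p.$$

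Fact (i) holds because $\mathbb E\eta_1^2\sim t^2/(2\ell)$. For (ii), since $\mathbb EJ\gg\ell$,

$$\mathbb Ee^{2\ell\eta_0/t}=\mathbb Ee^{\ell Q}\le\exp\big((e^{\ell/\mathbb EJ}-1)\,\mathbb EJ\big)=p^{-1-o(1)}.$$

The inequality $[z]_+^2\le e^{2\ell z}$ then gives $\mathbb E[\eta_0/t-1-\varepsilon]_+^2\le p^{1+2\varepsilon-o(1)}$. Finally, $Q\to1$ in probability, so the probability in (iii) is at least

$$\mathbb P(Q\ge1-\varepsilon)\,\mathbb P\big(Z>\sqrt{2(1-\varepsilon)\ell}\big)=p^{1-\varepsilon+o(1)}.$$

By Lemma 1, $g(t)\asymp\min(1,t^2)$, and $g(ct)/g(t)\to1$ uniformly in $t>0$ as $c\to1$. It is therefore enough to prove both bounds with $t$ replaced by $(1+O(\varepsilon))t$.

*Upper bound.* If $\lim t\ge B$, use $\mathcal L_{\rm rep}\le\mu p$. Otherwise take $\theta=(1+\varepsilon)t$ and $a=\hat a(\theta)$, which is bounded when $\varepsilon$ is small. The inactive term is $o(pt^2)$ by (ii). The ReLU is 1-Lipschitz, so the triangle inequality and (i) give

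$$\sqrt{\mathbb Eh(a,\theta-\eta_1)}\le\sqrt{h(a,\theta)}+a\sqrt{\mathbb E\eta_1^2}=\sqrt{g(\theta)}+o(t).\tag{6}$$

*Lower bound.* By the upper bound, we need only consider pairs $(a,\theta)$ whose loss in (5) is $O(p\min(1,t^2))$.

Suppose that $\theta\ge(1-2\varepsilon)t$. By (i), with probability tending to one we have $\theta-\eta_1\ge(1-3\varepsilon)t$. On this event $h(a,\theta-\eta_1)\ge g((1-3\varepsilon)t)$, whatever the value of $a$. The active term alone gives the bound.

Suppose that $\theta<(1-2\varepsilon)t$. On the event in (iii), $\eta_0-\theta\ge\frac\varepsilon2(t+|\theta|)$. The inactive term therefore forces $a(t+|\theta|)=o(\min(1,t))$. Thus $a$, $at$ and $a\theta$ all tend to zero, and the output $a[v+\eta_1-\theta]_+$ tends to zero in mean square. The active term is then $p(\mu-o(1))$, and $\mu\ge g(t)$. ∎

### 3.3 A one-variable maximization gives both phases

We now prove the key results. Let $\alpha\to\alpha_0\in[0,\infty]$. If $r/n\to\rho>0$, then Lemma 2 applies and $t_r\sim t_*\sqrt{\rho/\alpha}$. If $r/n\to0$, then $\mathcal L(r)\sim\mu p$ directly from (1).

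*Case $0<\alpha_0<\infty$.* Whenever $r/n\to\rho\in[0,1]$,

$$\frac{\mathcal L(r)}p\ \longrightarrow\ \mu-\rho\,G\big(t_*\sqrt{\rho/\alpha_0}\big)=\mu-\frac{\alpha_0}{t_*^2}\,H\big(t_*\sqrt{\rho/\alpha_0}\big).$$

By Lemma 1, the right side has the unique minimizer $\rho=\min(\alpha_0,1)$, where it equals $\Phi(\alpha_0)$. Every $\rho\in[0,1]$ is attainable because $m\ll n$. Hence $r_{\rm opt}/n\to\min(\alpha_0,1)$ and $\mathcal L/p\to\Phi(\alpha_0)$.

*Case $\alpha_0=\infty$.* Here $\mathcal L\le\mathcal L(n)\sim p\,g(t_n)=o(p)$, so (1) forces $r_{\rm opt}\sim n$. Then $\mathcal L\ge(r_{\rm opt}/n)\mathcal L_{\rm rep}(r_{\rm opt})\sim p\,g(t_n)$. Therefore

$$\mathcal L\sim p\,g(t_*/\sqrt\alpha)\sim\frac{p\,\sigma_v^2t_*^2}{\mu\alpha}=\frac{2\sigma_v^2\bar E^2\ell}{mn}.$$

*Case $\alpha_0=0$.* Every $\rho>0$ gives $t_r\to\infty$. Thus $\mathcal L(r)\sim\mu p$ for every choice of $r$, and $\mathcal L\sim\mu p$.

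This proves Key result 2. It also proves the limit of $r_{\rm opt}/n$, and hence $r_{\rm opt}\gg m$, whenever $\alpha_0>0$. Two endpoint statements in Key result 1 cannot be read from any leading-order formula for the loss. Appendix A.1 locates $r_{\rm opt}$ when $\alpha_0=0$, and appendix A.2 improves $r_{\rm opt}\sim n$ to $r_{\rm opt}=n$ when $\alpha_0>1$. ∎

### 3.4 The threshold function corrects the critical prefactor

For $v$ uniform on $[0,2]$, (4) gives

$$g(t)=\frac{t^2}4+\frac{t^3}{24}\quad(t\le2),\qquad 5t_*^3+24t_*^2=64.$$

Hence $t_*\approx1.433$ and $m^*\approx1.30\,\bar E\log(n/\bar E)$. With rounded coefficients, $\Phi(\alpha)$ is $4/3-0.697\alpha$ below the transition and $0.513\,\alpha^{-1}+0.123\,\alpha^{-3/2}$ above it. The two branches are smooth and meet with equal slopes but different curvatures.

GLG state their main result up to a constant factor in $m^*$. Their appendix A.4.1 estimates this factor as $4\sigma_v^2/\mu$, which equals $1$ here. That value results from replacing $g$ by its quadratic term, which is inaccurate because $t_*$ is not small. For $n=10^4$ and $\bar E=50$, their estimate gives $m^*\approx265$ and ours gives $344$. Their trained models reach full representation near $350$ (their appendix C.1.3), although this is only one comparison at finite size.

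## 4 Related works

The approximation (1)–(2), the transition and the two loss laws are due to GLG. We use their definitions and none of their estimates. Cowsik et al. (2024) earlier studied a Gaussian description in which every feature is represented. They split the loss into active and inactive terms, optimized the scale by least squares, and chose a bias of order $\sqrt{\log(1/p)}$ noise deviations. Their upper and lower bounds agree up to a logarithm, and our upper bound refines their choice of bias. Liu et al. (2025) connected inverse-width loss to neural scaling.

The threshold of $\sqrt{2\log(1/p)}$ noise deviations is classical in sparse estimation (Donoho et al., 1992; Donoho and Johnstone, 1994). Lemma 2 adapts that idea to a rescaled ReLU with a random noise variance. The appendix uses two other standard tools: the likelihood-ratio inequality of Hammersley (1950) and Chapman and Robbins (1951), and Jensen's inequality for nested sample means.

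Rigorous results are known for neighboring problems. Basu Roy Chowdhury and Weiner (2026) bound the optimal loss for power activations, with a construction that also keeps only a subset of the features. Ivanitskiy et al. (2026) prove support recovery for ReLU readouts. Li et al. (2026) find sharp widths for reading Boolean gates from a Gaussian dictionary.

## 5 Discussion

The proof gives a direct picture of the transition. The total saving is largest when the threshold equals $t_*$. Below the critical width, the model holds the threshold there and admits features in proportion to $m$. At $m^*$ it runs out of features. Further width lowers the threshold, and the quadratic behavior of $g$ near zero produces the $1/m$ law.

Like the derivation it replaces, the proof concerns the partial RP approximation. The agreement of that approximation with trained networks is an experimental finding of GLG and is not proved here. We also do not treat their separate perturbative study of unequal firing probabilities. A matching lower bound over all weight matrices would require control of non-Gaussian crosstalk.

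## A Theoretical analysis of the endpoints

By (1), $r_{\rm opt}$ maximizes the total saving

$$S(r)=r\big(\mathcal L_{\rm unrep}-\mathcal L_{\rm rep}(r)\big)\le\mu rp.$$

Below, $c$ and $C$ denote positive constants that do not vary along the sequence.

### A.1 Small width limit: $m\ll m^*$

We show that $m\ll r_{\rm opt}\ll n$.

*Any $r\asymp n$ saves little.* Condition on $K$, and put $q=K/r$. Then $x$ and $\eta$ are independent, and $\eta$ is normal with some variance $V$. Suppose first that $p/2\le q\le2p$, so that $V\ge c\bar E/m$.

Write the output as $q\bar v+f(x+\eta)$, and put $F^2=\mathbb Ef(\eta)^2$ and $\chi^2=e^{B^2/V}-1$. The likelihood ratio of $\mathcal N(y,V)$ to $\mathcal N(0,V)$ has variance $e^{y^2/V}-1$ under the latter law. Cauchy–Schwarz therefore gives $|\mathbb Ef(y+\eta)-\mathbb Ef(\eta)|\le\chi F$ for $0\le y\le B$. The conditional saving $\operatorname{Var}x-\mathbb E(q\bar v+f(x+\eta)-x)^2$ equals

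$$2\,\mathbb E\big[(x-q\bar v)(f(x+\eta)-f(\eta))\big]-\mathbb Ef(x+\eta)^2\le2qB\chi F-(1-q)F^2\le\frac{q^2B^2\chi^2}{1-q}.$$

Here $\chi^2\le C(m/\bar E)e^{Cm/\bar E}$.

The other values of $K$ have probability at most $2e^{-c\bar E}$ by the Chernoff bound, and their conditional saving is at most $\mu K/r$. By Cauchy–Schwarz they contribute $O(\bar Ee^{-c\bar E/2})=o(p)$ to $S(r)$. Finally, $\operatorname{Var}x-\mathbb E\operatorname{Var}(x\mid K)\le\bar v^2p/r$. Altogether,

$$S(r)\le Cmp\,e^{Cm/\bar E}\qquad(r\asymp n).\tag{7}$$

*A smaller $r$ saves more.* Fix $0<\theta<\min(1,B)$, and take

$$a=1,\qquad \beta=\min(\sqrt m,\ell)\to\infty,\qquad r'=\lceil me^{\theta\beta/2}\rceil.$$

This choice is admissible because $r'\le2m/\sqrt p=o(n)$.

Given $J$, the variance of $\eta_j$ is at most $\mu(J+j)/m$. Hence $\mathbb E\eta_1^2\to0$. As in (6), the active term is at most $p(h(1,\theta)+o(1))$, and $h(1,\theta)=\mathbb E\min(v,\theta)^2<\mu$.

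For the inactive term, $\beta^2\le m$ and $p\beta^2e^{\theta\beta/2}\le\sqrt p\,\ell^2\to0$ give

$$\mathbb E\cosh(\beta\eta_0)-1\le\exp\big(r'p(e^{\mu\beta^2/(2m)}-1)\big)-1=O(p\beta^2e^{\theta\beta/2}).$$

For large $\beta$ we have $[z-\theta]_+^2\le3e^{-\theta\beta}(\cosh\beta z-1)$ for all $z$, so the inactive term is $o(p)$. Thus

$$S(r')\ge cmp\,e^{\theta\beta/2}.\tag{8}$$

Now $m/\bar E=o(\beta)$. When $\beta=\ell$, this is the assumption $m\ll m^*$. Otherwise $m/(\bar E\beta)<\ell/\bar E\to0$. So (8) eventually exceeds (7), and $r_{\rm opt}\ll n$. Comparing (8) with $S(r)\le\mu rp$ gives $r_{\rm opt}\gg m$. ∎

### A.2 Exact saturation above the critical width

Let $\alpha_0>1$, so that $t_n\to t_0\in[0,t_*)$. Suppose that $r=r_{\rm opt}<n$ along a subsequence. By Sec. 3.3,

$$d=\frac{n-r}r\to0,\qquad \gamma=\frac{t_n}{t_r}=1+\frac d2+o(d).$$

Choose $(a,\theta)$ within $o(p\min(d,g(t_r)))$ of the infimum (5) at $r$. We show that representing all $n$ features with the parameters $(a,\gamma\theta)$ is better.

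*The parameters converge.* Since $g(t_0)<\mu$, the second case in the lower bound of Lemma 2 is excluded for every $\varepsilon$. Hence $\theta\ge(1-o(1))t_r$. The first case then shows that the active term is $p(g(t_0)+o(1))$, so the inactive term is $o(p)$.

By (i), some $\theta'=\theta+o(t_r)$ satisfies $h(a,\theta')\le g(t_0)+o(1)$. Strict monotonicity of $g$ gives $\theta'\to t_0$, and so $\theta\to t_0$. The identity

$$h(a,\theta')-g(\theta')=(a-\hat a(\theta'))^2\,\mathbb E[v-\theta']_+^2$$

then gives $a\to\hat a(t_0)$.

*The inactive term.* Use the same $u_2,\dots,u_n$ at both sizes. By symmetry, the two versions of $Q$ satisfy $Q_n=\mathbb E[Q_r\mid Q_n]$. For $\theta\ge0$, the function $y\mapsto[z\sqrt y-\theta]_+^2$ is convex, since its derivative $z[z-\theta/\sqrt y]_+$ is nondecreasing. By Jensen's inequality, the inactive term grows by at most a factor $\gamma^2$. Its increase is therefore at most $o(pd)$.

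*The active term.* In the same coupling, the conditional variances of $\eta_1$ satisfy $V_n\ge V_r$. Also

$$\mathbb EV_r=\frac{t_r^2}{2\ell}\Big(1+\frac1{(r-1)p}\Big),$$

so $\mathbb EV_n\le\gamma^2\,\mathbb EV_r$. The new crosstalk thus has the law of $\eta_1+\zeta$, where $\zeta=Z'\sqrt{V_n-V_r}$ for an independent standard normal $Z'$, and $\mathbb E\zeta^2=o(d)$.

The derivative $\partial_\theta h=2a\,\mathbb E[v\,1_{v>\theta}]-2a^2\,\mathbb E[v-\theta]_+$ is Lipschitz in $\theta$, uniformly for bounded $a$. In Taylor's formula the term linear in $\zeta$ has mean zero, so

$$\begin{aligned}\mathbb Eh(a,\gamma\theta-\eta_1-\zeta)-\mathbb Eh(a,\theta-\eta_1)&=(\gamma-1)\theta\,\mathbb E\,\partial_\theta h(a,\theta-\eta_1)+o(d)\\&=\tfrac d2\,t_0g'(t_0)+o(d).\end{aligned}$$

The last step uses $\partial_\theta h(\hat a(t),t)=g'(t)$, which holds because $\partial_ah$ vanishes at $\hat a(t)$.

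*Conclusion.* Combining the two terms,

$$\begin{aligned}S(n)-S(r)&=(n-r)\big(\mathcal L_{\rm unrep}-\mathcal L_{\rm rep}(n)\big)-r\big(\mathcal L_{\rm rep}(n)-\mathcal L_{\rm rep}(r)\big)\\&\ge p(n-r)\big(G(t_0)+\tfrac12t_0G'(t_0)-o(1)\big).\end{aligned}$$

The constant in the last bracket is $H'(t_0)/(2t_0)>0$ if $t_0>0$, and is $\mu$ if $t_0=0$. This contradicts the optimality of $r$. ∎

### A.3 Necessity of the condition $\bar E\gg\ell$

This section is not needed for the key results. Suppose that $1\ll\bar E\le C\ell$ and $m^*\ll m\ll n$, and that the large-width loss law holds. Then (1) forces $r=r_{\rm opt}\sim n$ and $\mathcal L_{\rm rep}(r)\le(1+o(1))p\,g(t_r)$.

Fix $\delta>0$ so small that $\kappa=(1+\delta)(1-C\delta^2)>1$. By Stirling's formula, eventually

$$\mathbb P(Q\ge1+\delta)\ge e^{-\delta^2\bar E}\ge p^{C\delta^2}.$$

Intersecting this event with $Z>(1-\varepsilon)\sqrt{2(1-C\delta^2)\ell}$ shows that (iii) holds for $t=\sqrt\kappa\,t_r$. Fact (i) still holds, and the loss is $O(pt^2)$. The lower-bound argument of Lemma 2 therefore gives

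$$\mathcal L_{\rm rep}(r)\ge(1-o(1))\,p\,g(\sqrt\kappa\,t_r)\sim\kappa\,p\,g(t_r),$$

a contradiction. ∎
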